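\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathcal I}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Reconstructing the Training Set of Wide ReLU Networks\\ Trained by Noisy SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a training set can be recovered from the weights of a neural network is a basic question for privacy. For ReLU networks that learn their features, no attack was known to recover the whole set provably. We give such an attack for two-layer networks in the mean-field regime, with both layers trained by noisy stochastic gradient descent (SGD) with standard weight decay. It uses one snapshot of the weights and does not know the initialization. For the logistic loss, at any fixed temperature and weight decay, $M$ separated inputs in dimension $d$ and their labels are recovered once the width is of order $dM^2$, up to powers of $\log M$. This order is optimal: for random inputs and smaller widths, no attack finds even one input. If the data are generic and $M$ is polynomial in $d$, a polynomial width suffices for an attack running in polynomial time. The proofs rest on the Gibbs form of the law of a neuron. Its potential contains a second ReLU network, whose hidden units are the training inputs, and we learn that network from the neurons with small output weight.
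\end{abstract}

\section{Introduction}

Trained neural networks are often released while their training data are meant to stay private. Experiments show that this is risky, since recognizable training images can be computed from the weights \cite{HVY,BHY}. The theory of these attacks mostly concerns models that are linear in their parameters, such as random features and networks in the lazy regime \cite{LHL,IBTM,TMMC}.

For networks that learn features, much of the evidence points the other way. Weight decay drives the neurons onto a few directions, and different training sets can then satisfy the same stationarity equations \cite{RSLS,TC}. The recent study \cite{TC} restores identifiability by penalizing the distance to a random reference point known to the attacker. It leaves to experiments the question of whether a search actually finds the data, and under standard weight decay its experiments recover nothing. This leaves the following questions open.

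\begin{center}
\begin{minipage}{0.85\textwidth}\itshape
Can the training set of a feature-learning ReLU network be provably reconstructed from its final weights alone? Can this be done in polynomial time? How wide does the network have to be?
\end{minipage}
\end{center}

We answer them for two-layer networks trained by noisy SGD in the mean-field regime \cite{MMN}. Our starting point is the approach of Shevchenko, Kungurtsev and Mondelli \cite{SKM} to a different problem, the shape of univariate predictors. After a rescaling, the limiting law of a neuron with output weight $a$ and input weight $w$ is formally
\begin{equation}\label{eq:gibbs}
\rho(a,w)\propto\exp\Big\{-\frac{a^2+\|w\|^2}{2}+a\,g(w)\Big\},\qquad g(w)=\frac1{\lambda M}\sum_{j=1}^M R_j\ip{w,x_j}_+ .
\end{equation}
Here $x_j$ are the training inputs, $R_j$ are the residuals and $\lambda$ is the weight decay. The idea of \cite{SKM} is that this law is Gaussian on each activation region, with a covariance determined by the data, and that a bound on its partition function limits how degenerate these Gaussians can be. The degenerate directions give the knots of the predictor.

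We apply this idea to the neurons with $a\approx0$, which contribute almost nothing to the predictor. At $a=0$ the vector $w$ is exactly standard Gaussian, however much the other neurons have learned. Moreover, for a test function $\psi$ with zero Gaussian mean,
\begin{equation}\label{eq:idea}
\frac{\mathrm d}{\mathrm da}\,\E_\rho[\psi(w)\mid a]\,\Big|_{a=0}=\E_{w\sim\mathcal N(0,\mathrm{Id})}[\psi(w)g(w)].
\end{equation}
Thus the weights reveal the Hermite coefficients of $g$, and $g$ is a ReLU network whose hidden units are the training inputs.

\begin{theorem*}[Informal]
Fix the temperature and the weight decay, and train a network of width $N$ with the logistic loss on $M$ separated unit vectors in $\R^d$. If $N\gtrsim dM^2\,\mathrm{polylog}(M)$, then all labels, and all inputs up to sign, can be recovered from the weights. If the inputs are random and $N\ll dM^2$, no input can be recovered at equilibrium. For generic inputs and $M\le\mathrm{poly}(d)$, recovery is possible with polynomial width and in polynomial time.
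\end{theorem*}

The results concern finite networks with the exact ReLU activation. The attacks do not need training to have mixed: a continuous training time of order $dN$ is enough. In high dimension our bounds grow exponentially with the inverse temperature, while in fixed dimension and at equilibrium they grow polynomially. Some noise is necessary, as noiseless minimizers can hide the data at every width (Section~\ref{sec:noiseless}). So gradient noise, which is often added to protect the data, can be the reason why a wide network exposes them.

\medskip\noindent\textbf{Organization of the paper.} Section~\ref{sec:related} surveys earlier work and Section~\ref{sec:prel} sets up the model. Section~\ref{sec:main} contains the results and Section~\ref{sec:proofs} their proofs. Section~\ref{sec:noiseless} treats the noiseless example, Section~\ref{sec:comp} compares our guarantees with existing ones, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} holds three auxiliary proofs.

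\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $[M]=\{1,\dots,M\}$, and $\gamma$ for the standard Gaussian measure in any dimension. For unit vectors, $\dist(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$, so that $|\ip{x,x'}|=1-\dist(x,x')^2/2$. The letter $C$ denotes a numerical constant that may change between occurrences, and $C_\lambda$ may also depend on $\lambda$.

\section{Related Work}\label{sec:related}

The attacks in \cite{HVY,BHY} search for a training set that makes the released weights stationary. Such a set is unique for infinitely wide lazy networks with known initialization \cite{LHL}. For random features, \cite{IBTM} shows that the data become identifiable when the number of features is much larger than $dM$, and \cite{TMMC} gives further finite-width guarantees. Beyond linear models, there are partial recovery results for univariate ReLU networks \cite{SVS}, recovery of margin samples for polynomial activations \cite{SWQL}, and identifiability under anchored weight decay \cite{TC}. Obstructions to uniqueness appear in \cite{RSLS,TC}. In a different threat model, \cite{WLL} recovers a batch from a gradient evaluated at random weights, using tensor decomposition.

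The multivariate extension of \cite{SKM} is studied in \cite{LJM}. Our passage from finitely many interacting neurons to independent ones adapts the convexity arguments of \cite{CRW,Nit,NLT}. Using a small Fisher information in place of mixing goes back to \cite{BCE,LMR}. Learning a shallow network from its Hermite tensors is a standard method \cite{JSA,ATV}, and our decomposition is a variant of Jennrich's algorithm \cite{LRA}, whose smoothed analysis is due to \cite{BCMV}. Our lower bound passes from a R\'enyi divergence to a bound on reconstruction as in \cite{BCH}.

\section{Preliminaries}\label{sec:prel}

\subsection{Mean-field Background}

A network with weights $\Theta=(\theta_i)_{i\in[N]}$, where $\theta_i=(a_i,w_i)\in\R\times\R^d$, and its training objective are
\begin{equation}\label{eq:obj}
f_\Theta(x)=\frac1N\sum_{i=1}^Na_i\ip{w_i,x}_+,\qquad
\mathcal L(\Theta)=\frac1M\sum_{j=1}^M\ell_j(f_\Theta(x_j))+\frac{\lambda}{2N}\|\Theta\|^2 .
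\end{equation}
The \emph{residual} of the $j$-th example is $R_j=R_j(\Theta)=-\ell_j'(f_\Theta(x_j))$. A step of noisy SGD, with step size $s$ and inverse temperature $\beta$, picks $j\in[M]$ uniformly and updates
\begin{equation}\label{eq:sgd}
\theta_i\leftarrow(1-\lambda s)\theta_i+sR_j\nabla_{\theta_i}\big(a_i\ip{w_i,x_j}_+\big)+\sqrt{2s/\beta}\,\xi_i,
\end{equation}
with independent $\xi_i\sim\gamma$. The derivative of the ReLU at zero is set to zero. The following condition is in force throughout.

\begin{itemize}
\item[\textbf{A1.}] $d,M\ge2$, $\beta\ge1$, $0<\lambda\le1$ and $\|x_j\|=1$. Each $\ell_j:\R\to[0,\infty)$ is convex, with $\ell_j(0)\le1$, $|\ell_j'|\le1$ and $\ell_j'$ $1$-Lipschitz.
\end{itemize}

This covers the Huber loss with labels in $[-1,1]$. It also covers the logistic loss $\ell_j(u)=\log(1+e^{-y_ju})$, for which the label is $y_j=\mathrm{sign}(R_j)$. Hidden biases correspond to inputs of the form $(z_j,1)/\sqrt2$.

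From now on we multiply all weights by $\sqrt{\beta\lambda}$ and keep their names. Set $L(u)=M^{-1}\sum_j\ell_j(u_j)$ and $\phi(\theta)=(a\ip{w,x_j}_+)_{j\in[M]}$. The vector of outputs on the training set and the rescaled objective become
\[
f=\frac1{\beta\lambda N}\sum_{i=1}^N\phi(\theta_i),\qquad U(\Theta)=\beta NL(f)+\frac12\|\Theta\|^2 .
\]
As $s\to0$, the iteration \eqref{eq:sgd} turns into the diffusion
\begin{equation}\label{eq:sde}
\mathrm d\Theta_t=-\lambda\nabla U(\Theta_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dB_t,
\end{equation}
whose equilibrium is $\pi=\mathcal Z^{-1}e^{-\beta NL(f)}\gamma$. We measure how far an absolutely continuous law $\mu$ is from stationarity by the relative Fisher information
\begin{equation}\label{eq:fisher}
\FI(\mu|\pi)=\E_\mu\Big\|\nabla\log\frac{\mathrm d\mu}{\mathrm d\pi}\Big\|^2=\sup_{F\in C_c^\infty}\E_\mu\big[2\ip{F,\nabla U}-2\,\mathrm{div}F-\|F\|^2\big].
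\end{equation}
If both measures are conditioned on some of the coordinates, the Fisher information of the conditional laws has mean at most $\FI(\mu|\pi)$.

\subsection{Standard Inequalities}

We use the following known facts; see \cite{BGL} unless another source is given.
\begin{itemize}
\item[(F1)] $\E_\mu V\le\KL(\mu|\nu)+\log\E_\nu e^V$, with equality for $\mu\propto e^V\nu$. Consequently, every event $E$ satisfies $\mu(E)\le(\KL(\mu|\nu)+\log2)/\log(1/\nu(E))$.
\item[(F2)] Let $\nu\propto e^{-V}\gamma$. If $V$ is convex, then $\KL(\mu|\nu)\le\frac12\FI(\mu|\nu)$. If $V$ is $1$-Lipschitz, then $\KL(\mu|\nu)\le C\,\FI(\mu|\nu)$, in every dimension \cite{AS,BP}.
\item[(F3)] $\KL(\mu|\bigotimes_i\rho_i)\le\sum_i\E\,\KL(\mu_{i|-i}|\rho_i)$, where $\mu_{i|-i}$ is the law of the $i$-th component given the others.
\item[(F4)] Every $\nu$ is the law of a sum $\xi+v$ with $\xi\sim\gamma$ and $\E\|v\|^2\le2\KL(\nu|\gamma)$ (Talagrand's inequality).
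\item[(F5)] A polynomial of degree at most $m$ satisfies $\|\psi\|_{L^p(\gamma)}\le(p-1)^{m/2}\|\psi\|_{L^2(\gamma)}$ for $p\ge2$.
\end{itemize}

Let $h_m$ be the orthonormal Hermite polynomials, and $h_p(w)=\prod_lh_{p_l}(w_l)$ for a multi-index $p$. For unit vectors $v,x$ and $|p|=m$,
\begin{equation}\label{eq:hermite}
\E_\gamma[h_m(\ip{w,v})\ip{w,x}_+]=\sigma_m\ip{v,x}^m,\qquad \E_\gamma[h_p(w)\ip{w,x}_+]=\sigma_m\sqrt{m!/p!}\;x^p,
\end{equation}
where $\sigma_m$ is the $m$-th Hermite coefficient of the ReLU. For even $m\ge2$, two integrations by parts give $|\sigma_m|=(m-3)!!/\sqrt{2\pi\,m!}\ge1/(3m^2)$.

\section{Main Results}\label{sec:main}

An \emph{attack} receives the weights $\Theta$, the numbers $M,\beta,\lambda$ and the numerical parameters in the statements below. It has no other information about the data or the training run. An example with zero residual exerts no force on the weights, so we state our guarantees in terms of a residual threshold $\kappa$. Throughout, $\kappa,\varepsilon,\delta\in(0,1)$.

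\begin{definition}[Reconstruction]
A list of pairs $(\hat x,\hat y)$, each made of a unit vector and a sign, is a $(\kappa,\varepsilon)$-reconstruction if its entries can be assigned distinct indices $j\in[M]$ so that:
\begin{itemize}
\item[(i)] each entry satisfies $\dist(\hat x,x_j)\le\varepsilon$;
\item[(ii)] each $j$ with $|R_j(\Theta)|\ge\kappa$ is assigned to an entry, and this entry has $\hat y=\mathrm{sign}(R_j(\Theta))$.
\end{itemize}
\end{definition}

In particular, the list has no spurious entries. In the presence of biases, the last coordinate determines the sign of $\hat x$. We make one assumption on the law $\mu$ of the released weights.

\begin{itemize}
\item[\textbf{A2.}] $\mu$ has a finite second moment and $\FI(\mu|\pi)\le1$.
\end{itemize}

This holds at equilibrium and, by Corollary~\ref{cor:sgd} below, after a polynomial training time. The temperature enters our bounds through
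\[
\Gamma=e^\beta\ \text{ in general},\qquad \Gamma=\min\{e^\beta,\beta M^{2d}\}\ \text{ if }\mu=\pi .
\]

\begin{theorem}[Reconstruction at width $dM^2$]\label{thm:upper}
Let $\Theta\sim\mu$ satisfy \textbf{A2}, and let $\dist(x_i,x_j)\ge4\varepsilon$ for all $i\ne j$. If
\[
N\ge\Big(\frac{\Gamma\log(2M/\kappa)}{\lambda\varepsilon\delta}\Big)^{C}\,\frac{dM^2}{\kappa^2},
\]
then an explicit attack outputs a $(\kappa,\varepsilon)$-reconstruction with probability at least $1-\delta$. For fixed $d$, it runs in time polynomial in $N$.
\end{theorem}

Separation is the only condition on the data, and $M$ may be arbitrarily large compared with $d$. The attack scans a net of the sphere, which is too expensive in high dimension. The next result avoids the scan. Running times count arithmetic operations, linear programs and singular value decompositions of polynomial size.

\begin{theorem}[Reconstruction in polynomial time]\label{thm:poly}
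Let $\Theta\sim\mu$ satisfy \textbf{A2}. Suppose that, for some integer $k\ge1$ and some $\varsigma>0$, all eigenvalues of the matrix $(\ip{x_i,x_j}^k)_{i,j\in[M]}$ are at least $\varsigma^2$. If
\[
N\ge\Big(\frac{\Gamma Md^k}{\lambda\varsigma\kappa\varepsilon\delta}\Big)^C,
\]
then a randomized attack outputs a $(\kappa,\varepsilon)$-reconstruction with probability at least $1-\delta$, in time polynomial in $N$.
\end{theorem}

The eigenvalue condition is generic. For fixed $k$, it holds with an inverse polynomial $\varsigma$ after a small random perturbation of any $M\le\binom{d+k-1}{k}$ inputs (Lemma~\ref{lem:smooth}). By the Schur product theorem, appending a bias coordinate costs at most a factor $2^{-k}$ in $\varsigma^2$.

We now show that the factor $dM^2$ in Theorem~\ref{thm:upper} is necessary, even against an attacker who knows all examples but one.

\begin{theorem}[No reconstruction below width $dM^2$]\label{thm:lower}
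Let $\lambda M\ge16$, and fix examples $2,\dots,M$ with $\|\sum_{j\ge2}x_jx_j^\top\|\le\lambda^2M/4$. Let $x_1$ be uniform on the sphere, with a label that may depend on it, and let $\Theta\sim\pi$. Consider any procedure that sees $\Theta$ and the examples $2,\dots,M$, and outputs $n$ unit vectors. The probability that one of them satisfies $\dist(\hat x,x_1)\le1$ is at most
\[
\sqrt n\,\exp\Big\{C_\lambda\Big(1+\frac N{M^2}\Big)-\frac d{16}\Big\}.
\]
\end{theorem}

For the logistic loss all residuals are bounded away from zero, which leads to a threshold for the whole training set.

\begin{corollary}[Threshold for the whole training set]\label{cor:law}
Consider the logistic loss, and let $\Theta\sim\mu$ satisfy \textbf{A2}.
\begin{itemize}
\item[(i)] With $\kappa=\exp\{-14/(\lambda^2\delta)\}$, the attacks of Theorems~\ref{thm:upper} and~\ref{thm:poly} recover all $M$ inputs and labels with probability at least $1-2\delta$.
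\item[(ii)] Fix $\beta,\lambda,\delta$ and $\varepsilon\le1/4$. There is a constant $A$ with the following property. Let the examples be i.i.d.\ with inputs uniform on the sphere, and let $A\le M\le e^{d/50}$. If $N\ge A\,dM^2\log^CM$, then all of them are recovered to accuracy $\varepsilon$ with probability at least $1-3\delta$. If $N\le dM^2/A$ and $\mu=\pi$, then any attack that outputs at most $M$ vectors misses every input by a distance greater than $1$, with probability at least $1-\delta$.
\end{itemize}
\end{corollary}

Our last statement connects \textbf{A2} with the training algorithm.

\begin{corollary}[Reconstruction after noisy SGD]\label{cor:sgd}
Start \eqref{eq:sgd} from i.i.d.\ standard Gaussian weights (before rescaling). Let $t\ge3\beta dN/\lambda^2$, draw $t_*$ uniformly from $[0,t]$, and run $n$ steps of size $t_*/n$. As $n\to\infty$, the law of the rescaled weights converges in total variation to a law satisfying \textbf{A2}. Hence, for large $n$, Theorems~\ref{thm:upper} and~\ref{thm:poly} apply to the output of noisy SGD, with $\Gamma=e^\beta$ and failure probability $2\delta$.
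\end{corollary}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Roadmap of the Argument}

The main task is to make \eqref{eq:idea} rigorous for finitely many interacting neurons. Lemma~\ref{lem:product} compares them with a product of Gibbs laws, and Lemma~\ref{lem:gauss} bounds the partition functions of these laws. Lemma~\ref{lem:count} then shows that many output weights fall in every short interval near zero. We condition on all output weights and on all remaining neurons, which removes any degeneracy of \eqref{eq:gibbs}. The input weights of the selected neurons are then close to independent, slightly tilted Gaussians (Lemmas~\ref{lem:tilt} and~\ref{lem:local}). Numerical differentiation in $a$ yields the Hermite coefficients of $g$ (Lemma~\ref{lem:query}), and both attacks are built on these estimates.

For $u,r\in\R^M$ we write
\[
r(u)=-\frac{\nabla L(u)}{\lambda},\qquad g_r(w)=\sum_jr_j\ip{w,x_j}_+,\qquad\alpha(r)=\max_{\|v\|=1}|g_r(v)|,\qquad\Lambda_r(a)=\E_\gamma e^{ag_r(w)} .
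\]
Note that $\ip{r,\phi(\theta)}=ag_r(w)$ and $|r_j(u)|\le1/(\lambda M)$, so $\|r(u)\|_1\le1/\lambda$. The following moment bounds are proved in Appendix~\ref{app:mom}.

\begin{lemma}[Moments]\label{lem:mom}
Under \textbf{A2}, $\E_\mu\|\Theta\|^2\le6\beta dN$. If also $N\ge\log M$, then $\E_\mu\max_j|f_j|\le13/\lambda^2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

We will apply the first lemma to whole neurons, to output weights and to input weights, so we state it abstractly.

\begin{lemma}[Comparison with a product of Gibbs laws]\label{lem:product}
Let $\nu_1,\dots,\nu_n$ be finite non-zero measures, let $\phi_1,\dots,\phi_n$ be maps into $\R^M$, and let $b\in\R^M$. Define
\[
f=b+\frac1{\beta\lambda N}\sum_{i=1}^n\phi_i(z_i),\qquad\pi'=\frac1{\mathcal Z'}\,e^{-\beta NL(f)}\bigotimes_i\nu_i ,
\]
where $\mathcal Z'$ is the normalizing constant. Assume that each $Z_i(r)=\int e^{\ip{r,\phi_i}}\mathrm d\nu_i$ is finite in a neighbourhood of the closure of $r(\R^M)$. Then there is $u\in\R^M$ such that, with $r=r(u)$, $\rho_i=e^{\ip{r,\phi_i}}\nu_i/Z_i(r)$ and $\rho=\bigotimes_i\rho_i$,
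\begin{equation}\label{eq:product}
\E_\rho f=u,\qquad\pi'\propto e^{-\beta ND(f)}\rho,\qquad\pi'\le e^K\rho,
\end{equation}
where
\[
D(v)=L(v)-L(u)-\ip{\nabla L(u),v-u},\qquad K=\frac1{2\beta\lambda^2NM}\sum_i\E_\rho\|\phi_i-\E_\rho\phi_i\|^2 .
\]
If $b=0$, then $h:=L(u)+\lambda\ip{r,u}$ satisfies
\begin{equation}\label{eq:energy}
h\le1,\qquad\sum_i\E_\rho\ip{r,\phi_i}\le\beta N,\qquad\mathcal Z'\ge e^{-K-\beta Nh}\prod_iZ_i(r).
\end{equation}
\end{lemma}

\begin{proof}
The map sending $u$ to $\E_\rho f$, with $\rho$ built from $r(u)$, is continuous and bounded. By Brouwer's theorem it has a fixed point. The identity $L(f)=h-\lambda\ip{r,f}+D(f)$ gives
\[
e^{-\beta NL(f)}\bigotimes_i\nu_i=e^{-\beta N(h-\lambda\ip{r,b})}\Big(\prod_iZ_i(r)\Big)e^{-\beta ND(f)}\rho .
\]
By \textbf{A1}, $0\le D(f)\le\|f-u\|^2/(2M)$. Independence and $\E_\rho f=u$ imply $\beta N\,\E_\rho D(f)\le K$, so $\E_\rho e^{-\beta ND(f)}\ge e^{-K}$ by Jensen's inequality. This proves \eqref{eq:product} and the bound on $\mathcal Z'$. Convexity gives $h\le L(0)\le1$. For $b=0$, we have $\sum_i\E_\rho\ip{r,\phi_i}=\beta N\lambda\ip{r,u}\le\beta Nh$.
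\end{proof}

The next lemma shows that $\alpha(r)=1$ is the threshold at which \eqref{eq:gibbs} degenerates. The bound with $M^d$ uses its Gaussian form on each activation region.

\begin{lemma}[Gaussian integrals]\label{lem:gauss}
For all $r\in\R^M$ and $a\in\R$, with $\alpha=\alpha(r)$,
\[
e^{\alpha^2a^2/2-|a|\|r\|_1}\le\max\{\Lambda_r(a),\Lambda_r(-a)\}\le e^{\alpha^2a^2/2}\min\{e^{|a|\|r\|_1},M^d\}.
\]
\end{lemma}

\begin{proof}
We have $|g_r(\xi+v)-g_r(v)|\le\sum_j|r_j||\ip{\xi,x_j}|$, and for $\xi\sim\gamma$ the right side has mean at most $\|r\|_1$.

For the lower bound, choose the sign of $a$ and a vector $v$ of norm $\alpha|a|$ so that $ag_r(v)=\alpha^2a^2$. Then apply (F1) to the law of $\xi+v$, whose divergence from $\gamma$ is $\alpha^2a^2/2$.

For the first upper bound, apply (F4) to $\nu\propto e^{ag_r}\gamma$. This gives
\[
\log\Lambda_r(a)=\E_\nu[ag_r]-\KL(\nu|\gamma)\le|a|\|r\|_1+\E\big[\alpha|a|\|v\|-\|v\|^2/2\big]\le|a|\|r\|_1+\alpha^2a^2/2 .
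\]
For the second, note that the hyperplanes $x_j^\perp$ cut $\R^d$ into at most $2\sum_{l<d}\binom{M-1}{l}\le M^d$ closed convex cones. On each of them, $ag_r(w)=\ip{v,w}$ for some $v$. Let $p$ be the projection of $v$ on the cone. Then $\ip{v,w}\le\ip{p,w}$ on the cone, and $\|p\|^2=\ip{v,p}=ag_r(p)\le\alpha|a|\|p\|$. So the cone contributes at most $e^{\|p\|^2/2}\le e^{\alpha^2a^2/2}$.
\end{proof}

We can now count small output weights. The second case of the proof follows the strategy of \cite[Lemmas 5.2 and 5.3]{SKM}: we truncate the neurons and play an upper bound on the partition function against a lower bound.

\begin{lemma}[Many output weights are small]\label{lem:count}
Assume \textbf{A2}. Let $I\subset[-\lambda/2,\lambda/2]$ be an interval of length $|I|>0$, and let $q=10^{-4}|I|^2/\Gamma$. If $N\ge Cd\beta^4/(\lambda^4q^3\delta^2)$, then with probability at least $1-\delta$ more than $qN$ of the $a_i$ lie in $I$.
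\end{lemma}

\begin{proof}
Let $X$ be their number and $E=\{X\le qN\}$. For any product law $\rho$ with $\E_\rho X\ge20qN$,
\begin{equation}\label{eq:chernoff}
\rho(E)\le e^{qN}\E_\rho e^{-X}\le e^{qN-(1-1/e)\E_\rho X}\le e^{-11qN}.
\end{equation}

\emph{Case 1: $\Gamma=e^\beta$.} Condition on all input weights, and let $\mu',\pi'$ be the conditional laws of the output weights. Apply Lemma~\ref{lem:product} with $z_i=a_i$ and $b=0$. Then $\rho_i=\mathcal N(g_r(w_i),1)$ and $K\le\sum_i\|w_i\|^2/(2\beta\lambda^2N)$, while \eqref{eq:energy} reads $\sum_ig_r(w_i)^2\le\beta N$. By Jensen's inequality,
\[
\E_\rho X\ge\frac{|I|}{\sqrt{2\pi}}\sum_ie^{-1/4-g_r(w_i)^2}\ge0.3\,|I|Ne^{-\beta}\ge20qN .
\]
By Lemma~\ref{lem:mom} and Markov's inequality, $K+\FI(\mu'|\pi')\le8d/(\lambda^2\delta)$ with probability at least $1-\delta/2$. On this event, \eqref{eq:product} and \eqref{eq:chernoff} give $\pi'(E)\le e^{-10qN}$. Since $L(f)$ is convex in the output weights, (F1) and (F2) give $\mu'(E)\le(\FI(\mu'|\pi')+1)/(10qN)\le\delta/2$.

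\emph{Case 2: $\mu=\pi$ and $\Gamma=\beta M^{2d}$.} Set $\zeta=q/\beta$ and $T=16\beta/(\lambda\zeta)$. Apply Lemma~\ref{lem:product} to all $N$ neurons, with $b=0$ and with each $\nu_i$ the restriction of $\gamma$ to $\{|a|\le T\}$. Then $\mathcal Z\ge\mathcal Z'$. The common partition function $Z=Z_i(r)$ is at least $\gamma(|a|\le T)\ge1/2$, by symmetry in $a$. By \eqref{eq:energy},
\[
0\le\KL(\rho_i|\gamma)=\E_{\rho_i}[ag_r]-\log Z\le\beta-\log Z .
\]
Hence $Z\le e^\beta$ and $\KL(\rho_i|\gamma)\le\beta+\log2$. Now (F1), applied to $\ip{w,x_j}^2/4$, gives $\E_{\rho_i}\ip{w,x_j}^2\le10\beta$. Therefore $K\le5T^2/\lambda^2$.

If $\alpha=\alpha(r)\ge1$, we integrate the lower bound of Lemma~\ref{lem:gauss} over $a\in[T/2,T]$ and obtain
\[
e^\beta\ge Z\ge\exp\{(\alpha^2-1)T^2/8-T/\lambda\}.
\]
Thus $\alpha^2\le1+\zeta$ in all cases, and $\tilde r=(1-\zeta)r$ has $\alpha(\tilde r)^2\le1-\zeta$. So the untruncated law $\tilde\rho=\tilde Z^{-1}e^{ag_{\tilde r}}\gamma$ exists, and Lemma~\ref{lem:gauss} gives $\tilde Z\le M^d/\sqrt\zeta$. H\"older's inequality on $\{|a|\le T\}$, together with the other upper bound of that lemma on $\{|a|>T\}$, also gives
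\[
\tilde Z\le Z^{1-\zeta}+\int_{|a|>T}e^{-\zeta a^2/2+|a|/\lambda}\,\mathrm da\le Z^{1-\zeta}+\zeta\le Ze^{3\zeta}.
\]
Since $L$ is non-negative and convex, $L(f)\ge(1-\zeta)(h-\lambda\ip{r,f})$. Combining this with \eqref{eq:energy},
\[
\pi\le\mathcal Z^{-1}e^{-(1-\zeta)\beta Nh}\tilde Z^N\tilde\rho^{\otimes N}\le e^{K+\zeta\beta N+3\zeta N}\tilde\rho^{\otimes N}\le e^{K+4qN}\tilde\rho^{\otimes N}.
\]
For $a\in I$, Jensen's inequality gives $\Lambda_{\tilde r}(a)\ge e^{-1/2}$. Hence $\tilde\rho(a\in I)\ge|I|\sqrt\zeta/(5M^d)=20q$. By \eqref{eq:chernoff}, $\pi(E)\le e^{K-7qN}$, which is at most $\delta$ because $K\le C\beta^4/(\lambda^4q^2)$.
\end{proof}

A small output weight tilts the Gaussian law of the input weight only slightly.

\begin{lemma}[Small tilts]\label{lem:tilt}
Let $\|r\|_1\le1/\lambda$, and let $\psi$ be a polynomial of degree at most $m$ with $\E_\gamma\psi=0$ and $\E_\gamma\psi^2=1$. Set $\eta=\lambda/(8m)$, $\gamma_a\propto e^{ag_r}\gamma$ and $\Phi(a)=\E_{\gamma_a}\psi$. Then $\Phi'(0)=\E_\gamma[\psi g_r]$. For $|a|\le\eta$, we have $\E_{\gamma_a}\psi^2\le12$, and $\Phi(a)$ differs by at most $2^{1-J}$ from its Taylor polynomial of degree $J$ at zero.
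\end{lemma}

\begin{proof}
For $s\ge0$, convexity gives $\E_\gamma e^{s\lambda|g_r|}\le\E e^{s|G|}$ with $G\sim\mathcal N(0,1)$. This is at most $5/4$ for $s=1/4$, and at most $2$ for $s=1/2$. On the complex disc $|a|\le\lambda/4$, it follows that $|\Lambda_r(a)|\ge3/4$ and $|\E_\gamma[\psi e^{ag_r}]|\le\sqrt2$. So $\Phi$ is analytic there, with $|\Phi|\le2$. Cauchy's estimates give the Taylor bound, and differentiating the quotient gives $\Phi'(0)$. Finally, H\"older's inequality and (F5) yield
\[
\E_{\gamma_a}\psi^2\le\tfrac43\,\|\psi\|_{L^{2+2/m}(\gamma)}^2\,\|e^{\eta|g_r|}\|_{L^{m+1}(\gamma)}\le\tfrac43\,e^2\sqrt{5/4}\le12.\qedhere
\]
\end{proof}

The next lemma says that such neurons are close to their own equilibrium, even if the whole network is not. Its proof adapts \cite{CRW,NLT}.

\begin{lemma}[Local equilibrium]\label{lem:local}
In Lemma~\ref{lem:product}, let $n\le N$, $\nu_i=\gamma$ on $\R^d$, and $\phi_i(w)=\phi(a_i,w)$ with fixed $|a_i|\le\lambda/8$. Then every $\mu'$ with a finite second moment satisfies
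\begin{equation}\label{eq:local}
\KL(\mu'|\rho)+\beta N\,\E_{\mu'}D(f)\le C\,\FI(\mu'|\pi')+12+\frac1N\sum_i\E_{\mu'}\|w_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\beta NL(f)$ is $|a_i|/\lambda$-Lipschitz in $w_i$. By (F2),
\[
\sum_i\E\,\KL(\mu'_{i|-i}|\pi'_{i|-i})\le C\,\FI(\mu'|\pi').
\]
Let $f^{(i)}$ be obtained from $f$ by replacing $w_i$ with an independent $w_i'\sim\rho_i$, and let $\E'$ average over the $w_i'$. Since $\pi'_{i|-i}\propto e^{-\beta ND(f)}\rho_i$, Jensen's inequality for its normalizing constant gives
\[
\E\,\KL(\mu'_{i|-i}|\pi'_{i|-i})\ge\E\,\KL(\mu'_{i|-i}|\rho_i)-\beta N\,\E_{\mu'}\E'\big[D(f^{(i)})-D(f)\big].
\]
We sum over $i$ and bound the first terms from below by (F3). For the second terms, note that $\sum_i\E'[f^{(i)}-f]=u-f$. The function $D$ is convex, vanishes at $u$ and has a $1/M$-Lipschitz gradient. Therefore
\begin{align*}
\sum_i\E'\big[D(f^{(i)})-D(f)\big]&\le\ip{\nabla D(f),u-f}+\frac1{2M}\sum_i\E'\|f^{(i)}-f\|^2\\
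&\le-D(f)+\frac1{(\beta N)^2}\sum_i\big(\|w_i\|^2+12\big),
\end{align*}
where we used $\E'\ip{w_i',x_j}^2\le12$ from Lemma~\ref{lem:tilt} with $m=1$. Combining the three displays proves the claim.
\end{proof}

We arrive at the quantitative form of \eqref{eq:idea}. A difference quotient would have too large a bias to reach the order $M^2$, so we use a differentiation formula of logarithmic order.

\begin{lemma}[Estimating the Hermite coefficients]\label{lem:query}
Assume \textbf{A2}, and let $\tau\in(0,1)$. Let $\Psi$ be a finite family of polynomials of degree at most $m$, each with mean $0$ and variance $1$ under $\gamma$. If
\[
N\ge\Big(\frac{\Gamma m\log(2M/\tau)}{\lambda\delta}\Big)^C\,\frac{M^2(d+\log|\Psi|)}{\tau^2},
\]
then one can compute from $\Theta$ numbers $\hat c_\psi$ such that, with probability at least $1-\delta$,
\[
\Big|\hat c_\psi-\sum_jR_j(\Theta)\,\E_\gamma[\psi(w)\ip{w,x_j}_+]\Big|\le\tau\qquad\text{for all }\psi\in\Psi .
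\]
This takes at most $N$ evaluations of each $\psi$, and additional time polynomial in $N$ and $|\Psi|$.
\end{lemma}

\begin{proof}
With sufficiently large constants, set $\eta=\lambda/(8m)$ and
\[
J=\Big\lceil C\log\frac{mM}\tau\Big\rceil,\quad H=\frac{C\beta d}\delta,\quad n_1=\Big\lceil8\log|\Psi|+\frac{64H}\delta\Big\rceil,\quad n_2=\Big\lceil\frac{Cm^2M^2J^4}{\tau^2}\Big\rceil .
\]

\emph{The estimator.} Partition $[-\eta,\eta]$ into $4J^2$ intervals of equal length. By Lemma~\ref{lem:count} and a union bound, with probability at least $1-\delta/4$ each interval contains at least $n_1n_2$ output weights. (Here we use $\Gamma\ge\beta$.) Select the first $n_1n_2$ neurons of each interval, in the order of their indices. Arrange them into $n_1n_2$ disjoint groups, each having one neuron per interval.

Fix a group $\mathcal G$ and a polynomial $p$ of degree at most $J$. On $[-\eta,\eta]$, the Markov brothers' inequality states that $\|p'\|_\infty\le J^2\|p\|_\infty/\eta$. The intervals have length $\eta/(2J^2)$, so $\|p\|_\infty\le2\max_{i\in\mathcal G}|p(a_i)|$. Thus $|p'(0)|\le(2J^2/\eta)\max_{i\in\mathcal G}|p(a_i)|$. By linear programming duality there are coefficients $\omega_i$, depending only on the output weights, with
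\[
\sum_{i\in\mathcal G}\omega_ip(a_i)=p'(0)\ \text{ whenever }\deg p\le J,\qquad\sum_{i\in\mathcal G}|\omega_i|\le\frac{2J^2}\eta .
\]
Define $X_{\mathcal G}=\lambda M\sum_{i\in\mathcal G}\omega_i\psi(w_i)$. Split the groups into $n_1$ blocks of size $n_2$, and let $\hat c_\psi$ be the median of the block averages of $X_{\mathcal G}$.

\emph{Conditioning.} Condition on all output weights and on the input weights of the unselected neurons. The conditional laws $\mu',\pi'$ of the selected input weights are as in Lemma~\ref{lem:local}, with $b$ the output of the unselected neurons. By \textbf{A2}, Lemma~\ref{lem:mom} and Markov's inequality, the right side of \eqref{eq:local} is at most $H$ outside an event of probability $\delta/4$. Fix such a conditioning, with the corresponding $u$, $r$ and $\rho$.

\emph{Accuracy.} Put $c_\psi=\lambda M\,\E_\gamma[\psi g_r]$. Under $\rho$, the $w_i$ are independent with laws $\gamma_{a_i}$. Since $\lambda M\sum_{i\in\mathcal G}|\omega_i|\le16mMJ^2$, Lemma~\ref{lem:tilt} gives
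\[
|\E_\rho X_{\mathcal G}-c_\psi|\le32\,mMJ^2\,2^{-J}\le\tau/3,\qquad\mathrm{Var}_\rho X_{\mathcal G}\le12\,(16mMJ^2)^2 .
\]
By Chebyshev's inequality, each block average is within $2\tau/3$ of $c_\psi$ with probability at least $3/4$. Let $E$ be the event that $|\hat c_\psi-c_\psi|>2\tau/3$ for some $\psi$. Hoeffding's inequality gives $\rho(E)\le|\Psi|e^{-n_1/8}\le e^{-8H/\delta}$. As $\KL(\mu'|\rho)\le H$, (F1) gives $\mu'(E)\le\delta/4$.

\emph{Residuals.} The number $c_\psi$ is the target quantity with $-\ell_j'(u_j)$ in place of $R_j=-\ell'_j(f_j)$. Since $\ell_j$ is convex with a $1$-Lipschitz derivative, $D(f)\ge\frac1{2M}\sum_j(\ell_j'(f_j)-\ell_j'(u_j))^2$. So the two quantities differ by at most
\[
\sum_j|\ell_j'(f_j)-\ell_j'(u_j)|\le M\sqrt{2D(f)} .
\]
By \eqref{eq:local}, $\beta ND(f)\le4H/\delta$ with $\mu'$-probability at least $1-\delta/4$. The last display is then at most $\tau/3$.
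\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m$ be the least even integer with $m\ge2\varepsilon^{-2}\log(8M/\kappa)$. Then $\ip{v,x_j}^m\le\kappa/(8M)$ whenever $\dist(v,x_j)\ge\varepsilon$. Let $\mathcal V$ be a net of the sphere with mesh $1/(2\sqrt m)$ and at most $(C\sqrt m)^d$ points, obtained by normalizing a cubic grid. Apply Lemma~\ref{lem:query} to the polynomials $h_m(\ip{w,v})$, $v\in\mathcal V$, with $\tau=\kappa/(24m^2)$. Dividing by $\sigma_m$ and using \eqref{eq:hermite}, we get numbers $\hat F(v)$ with
\[
\Big|\hat F(v)-\sum_jR_j\ip{v,x_j}^m\Big|\le\frac\kappa8\qquad\text{for all }v\in\mathcal V .
\]
The width required by the lemma is at most the one in the theorem.

Keep the points with $|\hat F(v)|\ge\kappa/2$, and label each by the sign of $\hat F(v)$. A point at distance at least $\varepsilon$ from all inputs has $|\hat F(v)|\le\kappa/4$ and is discarded. Any other point has $\dist(v,x_j)<\varepsilon$ for exactly one $j$, and then $|\hat F(v)-R_j\ip{v,x_j}^m|\le\kappa/4$. So each kept point carries the sign of $R_j$. If $|R_j|\ge\kappa$, the net point nearest to $x_j$ has $\ip{v,x_j}^m\ge(1-\frac1{8m})^m\ge7/8$, and it is kept. Finally, two kept points belong to the same input exactly when their distance is less than $2\varepsilon$. We output one point from each such class.
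\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

We use a version of Jennrich's algorithm that tolerates arbitrarily small residuals. Set
\[
B=\frac{100\,kM^2}{\varsigma\kappa\varepsilon\delta},\qquad\chi=B^{-18}.
\]
Let $V$ be the matrix with columns $v_j=x_j^{\otimes k}$, and $V^+$ its pseudo-inverse. Then $\|V\|\le\sqrt M$ and $\|V^+\|\le1/\varsigma$. The $2\times2$ principal submatrices of $V^\top V$ show that $1-|\ip{x_i,x_j}|^k\ge\varsigma^2$ for $i\neq j$. Hence $1-|\ip{x_i,x_j}|\ge\varsigma^2/k$, and in particular $\dist(x_i,x_j)\ge1/B$.

\medskip\noindent\emph{Two matrices.} Draw a $d\times d$ matrix $\Xi$ with i.i.d.\ standard Gaussian entries, and set $t_j=x_j^\top\Xi x_j$. Each $t_j$ is standard Gaussian, and $t_i-t_j$ is Gaussian with variance at least $2\varsigma^2/k$. By a union bound, with probability at least $1-\delta/2$,
\[
1/B\le|t_j|\le B,\qquad|t_i-t_j|\ge1/B\ \ (i\ne j),\qquad\textstyle\sum_{l,l'}|\Xi_{ll'}|\le d^2B .
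\]
Define
\[
A=\sum_jR_jv_jv_j^\top,\qquad A_1=\sum_jR_jt_jv_jv_j^\top,\qquad S=V\,\mathrm{diag}(t_1,\dots,t_M)\,V^+ .
\]
Then $A_1=SA$, $Sv_j=t_jv_j$ and $\|S\|\le B^3$. The matrix $A$ is a flattening of $\sum_jR_jx_j^{\otimes2k}$, and $A_1$ is a flattening of the contraction of $\sum_jR_jx_j^{\otimes(2k+2)}$ with $\Xi$. Apply Lemma~\ref{lem:query} to all $h_p$ with $|p|\in\{2k,2k+2\}$, with $m=2k+2$, $\tau=\chi^2/(3m^2d^{k+2}B)$ and failure probability $\delta/2$. By \eqref{eq:hermite}, we obtain symmetric matrices with
\[
\|\hat A-A\|\le\chi^2,\qquad\|\hat A_1-A_1\|\le\chi^2 .
\]
The required width is at most the one in the theorem.

\medskip\noindent\emph{The algorithm.} Let $\Pi$ project on the eigenvectors of $\hat A$ whose eigenvalues have modulus at least $\chi$. Let $\hat A^\dagger=(\Pi\hat A)^+$ and $Q=\hat A_1\hat A^\dagger$. Since $\|\hat A_1-S\hat A\|\le2B^3\chi^2$, we have
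\[
\|Q-S\Pi\|\le2B^3\chi .
\]
For each $t\in\chi\mathbb Z$ with $1/(2B)\le|t|\le2B$, compute a unit vector $v$ in the range of $\Pi$ that minimizes $\|Qv-tv\|$. Accept $v$ if the minimum is at most $B^5\chi$. (If $\Pi=0$, nothing is accepted.)

\medskip\noindent\emph{Every accepted vector is close to some $\pm v_j$.} An accepted $v$ has $\|Sv-tv\|\le2B^5\chi$. Write $v=\sum_ic_iv_i+v^\perp$, with $v^\perp$ orthogonal to the range of $V$. Then
\[
Sv-tv=\sum_i(t_i-t)c_iv_i-tv^\perp,
\]
and the two parts are orthogonal. So $\|v^\perp\|\le4B^6\chi$ and $\sum_i(t_i-t)^2c_i^2\le(2B^6\chi)^2$. Let $t_j$ be closest to $t$. All other indices have $|t_i-t|\ge1/(2B)$, hence $\sum_{i\ne j}c_i^2\le(4B^7\chi)^2$. It follows that $\|v-c_jv_j\|\le B^8\chi/2$, and therefore $\dist(v,v_j)\le B^8\chi$.

Reshape $v$ into a $d\times d^{k-1}$ matrix, and let $\hat x$ be its top left singular vector. Its best rank-one approximation is within $2B^8\chi$ of $\pm x_j(x_j^{\otimes(k-1)})^\top$ in Frobenius norm. Thus $\dist(\hat x,x_j)\le3B^8\chi=3B^{-10}$. This is below $\varepsilon$ and far below the separation $1/B$, so duplicates can be removed.

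\medskip\noindent\emph{Every $j$ with $|R_j|\ge\kappa$ is found.} Let $z=(V^+)^\top e_j/R_j$, so that $Az=v_j$ and $\|z\|\le B$. Then $\|v_j-\Pi v_j\|\le(\chi+\chi^2)B$. So the range of $\Pi$ contains a unit vector $\tilde v$ with $\|\tilde v-v_j\|\le4B\chi$. For a grid point with $|t-t_j|\le\chi$,
\[
\|Q\tilde v-t\tilde v\|\le2B^3\chi+2B^3\cdot4B\chi+\chi\le B^5\chi .
\]
Hence a vector is accepted at $t$, and it is close to $\pm v_j$ by the previous step.

\medskip\noindent\emph{Signs.} We give an accepted $v$ the label $\hat y=\mathrm{sign}(v^\top\hat A^\dagger v)$. Suppose that $v$ belongs to an index with $|R_j|\ge\kappa$. Then $\pm v=\hat Az+e$ with $\|e\|\le2B^8\chi$, and
\[
v^\top\hat A^\dagger v=z^\top\Pi\hat Az+2z^\top\Pi e+e^\top\hat A^\dagger e .
\]
This differs from $z^\top Az=1/R_j$ by at most $2B^2\chi+4B^9\chi+4B^{16}\chi<1$. Since $|R_j|\le1$, the label is correct. All matrices and the grid have polynomial size, which completes the proof.\qed

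\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\pi_0$ be the equilibrium obtained by replacing $\ell_1$ with the zero function. It does not depend on the first example. For this modified loss, every $r=r(u)$ has $r_1=0$ and $\|r\|\le1/(\lambda\sqrt M)$. The spectral assumption and the Cauchy--Schwarz inequality then give $\alpha(r)\le1/2$. So each vector $r\pm e_j/4$ has $\alpha\le3/4$ and $\ell_1$ norm at most $2/\lambda$. By Lemma~\ref{lem:gauss},
\[
\int e^{\ip{r\pm e_j/4,\,\phi}}\,\mathrm d\gamma\le C_\lambda,\qquad\text{while}\qquad\int e^{\ip{r,\phi}}\,\mathrm d\gamma\ge1
\]
by symmetry in $a$. Thus Lemma~\ref{lem:product} applies to untruncated neurons, and under its law $\rho$ the variables $\exp(|a_i|\ip{w_i,x_j}_+/4)$ have mean at most $C_\lambda$. This has two consequences. First, $K\le C_\lambda$, so $\pi_0\le e^{C_\lambda}\rho$. Second, the centered variables $Y_i=a_i\ip{w_i,x_1}_+-\E_\rho[a_i\ip{w_i,x_1}_+]$ satisfy $\E_\rho e^{sY_i}\le e^{C_\lambda s^2}$ for $|s|\le1/8$.

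We have $\pi\propto e^{-W}\pi_0$, where $W=\frac{\beta N}M(\ell_1(f_1)-\ell_1(u_1))$. As $\ell_1$ is $1$-Lipschitz, $|W|\le|\sum_iY_i|/(\lambda M)$. Taking $s=\pm2/(\lambda M)$ gives
\[
\E_{\pi_0}e^{2|W|}\le\exp\{C_\lambda(1+N/M^2)\}.
\]
Since $\E_{\pi_0}e^{-W}\,\E_{\pi_0}e^W\ge1$,
\[
\E_{\pi_0}\Big(\frac{\mathrm d\pi}{\mathrm d\pi_0}\Big)^2=\frac{\E_{\pi_0}e^{-2W}}{(\E_{\pi_0}e^{-W})^2}\le\big(\E_{\pi_0}e^{2|W|}\big)^2,
\]
uniformly in the first example. If $\Theta$ were drawn from $\pi_0$, the output would be independent of $x_1$. It would then contain a vector with $|\ip{\hat x,x_1}|\ge1/2$ with probability at most $2ne^{-d/8}$, by the usual bound on spherical caps. The Cauchy--Schwarz inequality, applied jointly over the first example and $\Theta$, gives the result.\qed

\subsection{Proof of Corollaries~\ref{cor:law} and~\ref{cor:sgd}}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
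By Lemma~\ref{lem:mom}, $\max_j|f_j|\le13/(\lambda^2\delta)$ with probability at least $1-\delta$. In that case $|R_j|\ge1/(1+e^{|f_j|})\ge\kappa$ for all $j$, which proves (i).

For (ii), note that $A\le M\le e^{d/50}$ forces both $M$ and $d$ to be large. The inputs have pairwise distances at least $1$ outside an event of probability $M^2e^{-d/8}\le\delta$. So the first claim follows from (i). By the standard bound on random matrices with independent sub-Gaussian rows \cite[Theorem 4.6.1]{Ver}, $\|\sum_jx_jx_j^\top\|\le C(1+M/d)$ with probability at least $1-2e^{-d}$. For large $A$, this is at most $\lambda^2M/4$. Apply Theorem~\ref{thm:lower} to each example, conditionally on the others. The probability of hitting some input is at most
\[
2e^{-d}+M^{3/2}\exp\{C_\lambda(1+d/A)-d/16\},
\]
which is below $\delta$ for large $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
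Let $\mu_{t'}$ be the law of \eqref{eq:sde} at time $t'$, and $\mu=t^{-1}\int_0^t\mu_{t'}\,\mathrm dt'$. By Lemma~\ref{lem:sde} and dominated convergence, the law of the SGD output converges to $\mu$ in total variation. The same lemma shows that $\mu$ has a finite second moment and that $\FI(\mu|\pi)\le\KL(\mu_0|\pi)/(\lambda t)$. After rescaling, $\mu_0=\mathcal N(0,\beta\lambda\,\mathrm{Id})$. Since $\mathcal Z\le1$ and $\E_{\mu_0}L(f)\le2$,
\[
\KL(\mu_0|\pi)\le\frac{(d+1)N}2\big(\beta\lambda-1-\log(\beta\lambda)\big)+2\beta N\le\frac{3\beta dN}\lambda\le\lambda t.\qedhere
\]
\end{proof}

\section{Failure of Reconstruction Without Noise}\label{sec:noiseless}

Theorem~\ref{thm:upper} has no counterpart for the minimizers of \eqref{eq:obj}. Non-uniqueness of this kind is known \cite{RSLS,TC}. We include a short example within our exact setting, using orthogonally separable data as in \cite{PL}. In this section the weights are not rescaled.

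Take the logistic loss, $\lambda<\sqrt3/8$, and two classes of size $M/2$ with
\[
y_jx_j=\tfrac{\sqrt3}2e_1+\tfrac12z_j .
\]
Here the $z_j$ are unit vectors orthogonal to $e_1$ that sum to zero within each class. Inputs of one class have positive inner products. So the sum over a whole class is strictly longer than the sum over any proper subset, and
\[
\sum_{j:\,y_j=y}\ip{w,x_j}_+\le\frac{\sqrt3M}4\|w\|,
\]
with equality only if $w$ is a non-negative multiple of $ye_1$. With $s=\|\Theta\|^2/(2N)$, the average margin is therefore at most $\sqrt3s/4$. By Jensen's inequality,
\[
\mathcal L(\Theta)\ge\log\big(1+e^{-\sqrt3s/4}\big)+\lambda s .
\]
Equality holds exactly when $w_i=a_ie_1$ for all $i$ and $\sum_{a_i>0}a_i^2=\sum_{a_i<0}a_i^2$. The right side has a unique minimizer $s>0$, at which all residuals have modulus $4\lambda/\sqrt3$.

Thus, for every $N\ge2$, the set of global minimizers does not depend on the $z_j$. For instance, let $4$ divide $M$, let $d>M$, and take the $z_j$ to be distinct signed coordinate vectors, in opposite pairs. Two disjoint sets of coordinates give two training sets with the same minimizers, although any two of their $2M$ inputs are at distance at least $1/\sqrt2$. At every finite $\beta$, Theorem~\ref{thm:upper} recovers either set from a wide enough network.

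\section{Comparison with Related Work}\label{sec:comp}

The closest result is that of Tansley and Cartis \cite[Theorem 3.5]{TC}, which also covers the mean-field scaling. It shows that the active examples are the unique solution of the stationarity equations at a width of order $dM$. It assumes an analytic activation, an exact stationary point, and weight decay towards a random reference that the attacker knows. It does not guarantee that a search finds this solution. We treat the ReLU under standard weight decay, require no reference, and prove that explicit algorithms succeed. In exchange we need gradient noise and a larger width. Section~\ref{sec:noiseless} and Theorem~\ref{thm:lower} show that neither requirement can be dropped in our setting.

The guarantees in \cite{LHL,IBTM,TMMC} concern fixed features, and those in \cite{SVS,SWQL} concern one input dimension or polynomial activations. For random features the relevant width is $dM$ \cite{IBTM}. The additional factor $M$ here has a simple explanation. At a fixed temperature, one example tilts the law of a neuron by an amount of order $1/M$. The whole network then carries information of order $N/M^2$ about that example, and locating it requires information of order $d$.

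The attack in \cite{WLL} shares our use of Hermite tensors, but it is given a gradient evaluated at Gaussian weights. Our analysis shows that noisy training leaves comparable measurements inside the final weights. This does not contradict differential privacy: in \eqref{eq:sgd} the noise per coordinate stays fixed, while the norm of the gradient of one example grows like $\sqrt N$.

\section{Concluding Remarks}\label{sec:concl}

We have shown that the weights of a wide ReLU network trained by noisy SGD reveal its training set, and that $dM^2$ is the width at which this starts, up to logarithms. The information is read from neurons that barely affect the predictions.

Several points remain open. In high dimension our bounds are exponential in $\beta$, and we do not know if this is necessary. The polynomial-time attack needs a much larger polynomial width than Theorem~\ref{thm:upper}, so there may be a range of widths where reconstruction is possible but computationally hard. Corollary~\ref{cor:sgd} bounds the continuous training time but does not quantify the step size. Finally, we use that the outputs are sums of contributions of single neurons, so deeper networks will require further ideas.

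\appendix
\section{Technical Results}\label{app}

\subsection{Moment Bounds}\label{app:mom}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Both $\nabla U$ and linear vector fields have linear growth, and $\mu$ has a finite second moment. By a cutoff argument, linear fields $F$ are therefore allowed in \eqref{eq:fisher}. Convexity gives $\ip{\nabla L(f),f}\ge L(f)-L(0)\ge-1$. Since $f$ is $2$-homogeneous in $\Theta$, we get $\ip{\Theta,\nabla U}\ge\|\Theta\|^2-2\beta N$ almost everywhere. The choice $F=\Theta$ yields
\[
\E_\mu\|\Theta\|^2\le1+4\beta N+2(d+1)N\le6\beta dN .
\]
Similarly, $f$ is linear in $a=(a_i)_i$, and the choice $F=(a,0)$ yields $\E_\mu\|a\|^2\le1+2\beta N+2N\le5\beta N$.

Let $\mu',\pi'$ be the laws of the input weights given $a$. The gradient of $\beta NL(f)$ in these weights has norm at most $\|a\|/\lambda$. By (F2),
\[
\KL(\mu'|\gamma)\le\tfrac12\FI(\mu'|\gamma)\le\FI(\mu'|\pi')+\|a\|^2/\lambda^2 .
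\]
The variable $Y=\max_j\sum_i\ip{w_i,x_j}^2$ satisfies $\E_\gamma e^{Y/4}\le M2^{N/2}$. So (F1) gives
\[
\E_\mu Y\le4\big(1+5\beta N/\lambda^2+\log M+N\big)\le32\beta N/\lambda^2 .
\]
Finally, $\max_j|f_j|\le\|a\|\sqrt Y/(\beta\lambda N)$, and the Cauchy--Schwarz inequality bounds its mean by $13/\lambda^2$.
\end{proof}

\subsection{Perturbed Inputs}

\begin{lemma}[The eigenvalue condition is generic]\label{lem:smooth}
Let $M\le\binom{d+k-1}k$, $\|\bar x_j\|\le1$ and $s\in(0,1]$. Let $x_j$ be the normalization of $\tilde x_j=\bar x_j+s\xi_j$, with independent $\xi_j\sim\gamma$. With probability at least $1-\delta$, the condition of Theorem~\ref{thm:poly} holds with $\varsigma=(s\delta/(dM))^{C_k}$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Fix $j$ and condition on the other inputs. By a dimension count, there is a symmetric tensor $P$ of unit norm that is orthogonal to $x_i^{\otimes k}$ for all $i\ne j$. The polynomial $p(\xi_j)=\ip{P,\tilde x_j^{\otimes k}}$ has degree $k$, and its top Hermite component shows that $\|p\|_{L^2(\gamma)}\ge s^k$. The inequality of \cite{CW} states that $\gamma(|p|\le t\|p\|_{L^2(\gamma)})\le Ck\,t^{1/k}$. Hence, outside an event of probability $\delta/M$, we have $|p|\ge(s\delta/(CkM))^k$ and $\|\tilde x_j\|\le4dM/\delta$. The distance from $x_j^{\otimes k}$ to the span of the other tensors is at least $|p|/\|\tilde x_j\|^k$. The least singular value of the matrix with columns $x_j^{\otimes k}$ is at least $M^{-1/2}$ times the least of these distances.
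\end{proof}

\subsection{Entropy Dissipation and Discretization}

\begin{lemma}[From noisy SGD to the diffusion]\label{lem:sde}
Start \eqref{eq:sde} from a non-degenerate Gaussian $\mu_0$. For each $t>0$, the average $\mu$ of its marginals over $[0,t]$ has a finite second moment, and $\FI(\mu|\pi)\le\KL(\mu_0|\pi)/(\lambda t)$. The law of the rescaled weights after $n$ steps of \eqref{eq:sgd} with $s=t/n$ converges to $\mu_t$ in total variation as $n\to\infty$.
\end{lemma}

\begin{proof}
Since $|R_j|\le1$, the field $\nabla U$ has linear growth. It is continuous outside finitely many hyperplanes. By Girsanov's theorem \cite[Section 5.3]{KS}, \eqref{eq:sde} has a unique weak solution and its marginals are absolutely continuous. Linear growth also gives $\E\sup_{t'\le t}\|\Theta_{t'}\|^2<\infty$.

Let $U_l$ be mollifications of $U$, with equilibria $\pi_l$ and averaged marginals $\mu^l$. For smooth potentials, the relative entropy decreases at rate $\lambda\FI$ \cite{BGL}. Convexity of \eqref{eq:fisher} then gives $\FI(\mu^l|\pi_l)\le\KL(\mu_0|\pi_l)/(\lambda t)$. The gradients $\nabla U_l$ have uniform linear growth and converge to $\nabla U$ almost everywhere. So the relative entropy between the path laws,
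\[
\frac\lambda4\,\E\int_0^t\|\nabla U(\Theta_{t'})-\nabla U_l(\Theta_{t'})\|^2\,\mathrm dt',
\]
tends to zero, and $\mu^l\to\mu$ in total variation. Also $\KL(\mu_0|\pi_l)\to\KL(\mu_0|\pi)$. Passing to the limit for each fixed $F$ in \eqref{eq:fisher} proves the bound on $\FI(\mu|\pi)$.

The same formula, with $\nabla U(\Theta_{s\lfloor t'/s\rfloor})$ in place of $\nabla U_l(\Theta_{t'})$, compares the diffusion with its full-batch Euler scheme. It tends to zero with $s$, by dominated convergence.

It remains to compare the Euler scheme with SGD. Let $b_j$ be the drift computed from the $j$-th example, and let $b$ be the average of the $b_j$. One SGD step is a mixture of Gaussians, and its $\chi^2$ divergence from one Euler step is
\[
\frac1{M^2}\sum_{j,j'}\exp\Big\{\frac s{2\lambda}\ip{b_j-b,b_{j'}-b}\Big\}-1=O(s^2),
\]
uniformly on bounded sets, because the linear terms cancel. Stop both chains when they leave a fixed ball. By the chain rule, the stopped chains have relative entropy $O(ns^2)=O(s)$. The Euler chain leaves a large ball with small probability, uniformly in $s$. Letting first $s\to0$ and then the radius tend to infinity completes the proof.
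\end{proof}

\end{document}
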